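\documentclass[final,5p,times,twocolumn,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\w}{\omega}
\newcommand{\re}[1]{\mathfrak{Re}(#1)}
\newcommand{\spec}[1]{\textnormal{spec}\{#1\}}
\newcommand{\lmin}[1]{\lambda_{\min}\{#1\}}
\newcommand{\dt}[1]{\mathrm{det}\{#1\}}
\newcommand{\adj}[1]{\mathrm{adj}\{#1\}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Frequency-dependent Passivity Compensation Theorem for Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article gives a short proof of a theorem of Jane-Soneira et al.\ on the feedback interconnection of two square, proper, stable, real-rational systems without zeros on the imaginary axis.
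The theorem states that a well-posed interconnection is stable if, at every finite frequency, the input passivity index of each system and the output passivity index of the other have a positive sum.
The proof lifts both input indices to a common rising level and needs only a power balance and the winding number of a scalar curve.
It also covers loop gains with a real eigenvalue below $-1$ at infinite frequency, a case which the theorem allows but its original proof misses.
An example shows that this case occurs and that the usual homotopy in the loop gain fails on it.
\end{abstract}

\end{frontmatter}

\section{Introduction} \label{sec:intro}

Passivity, which is part of the dissipativity theory of \citet{willems1972}, reduces the stability analysis of a feedback loop to a power balance between its two subsystems.
Input feedforward passivity (IFP) and output feedback passivity (OFP) indices make this balance quantitative, so that an excess in one subsystem can offset a lack in the other \citep{sepulchre1997}.
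For linear time-invariant (LTI) systems, the indices can be evaluated at each frequency separately.
This is common in process control \citep{bao2007} and power electronics \citep{chen2024}, and more general frequency-dependent constraints are studied by \citet{khong2025}.

Recently, \citet[Theorem~2]{jane2026} stated a stability theorem for two stable LTI systems in which either one may lack passivity, provided that the other compensates at the same frequency.
Their proof compares the signs of the two indices, shows that the eigenvalues of the loop gain avoid the ray $(-\infty,-1]$ at finite frequencies, and applies the eigenloci criterion of \citet{desoer1980}.

A well-known way to avoid eigenloci is to scale the loop gain by a factor $\kappa \in [0,1]$ and to check that the return difference stays regular.
This homotopy underlies results on mixed systems \citep{griggs2012}, integral quadratic constraints \citep{megretski1997}, and graphical separation \citep{chen2025}; see \citet{huang2026} for the relation between graphical separation and passivity indices.
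However, the assumptions of the theorem allow the loop gain to have a real eigenvalue below $-1$ at infinite frequency.
In that case the eigenloci do meet the ray and one of the scaled loops is ill-posed, so neither argument proves the full statement.

\emph{Contributions:}
This paper gives a short proof of the theorem under exactly its original assumptions, recalled in Theorem~\ref{th:main}.
Instead of scaling the loop gain, we add to each subsystem the least nonnegative feedforward gain that makes its IFP index at least $t$, and we let $t$ grow.
One power balance shows that the return difference stays regular at all frequencies, including infinity.
Passivation by feedforward \citep{sepulchre1997,bao2007}, the power balance, and winding number arguments for determinants \citep{vinnicombe1993,griggs2012} are classical.
What is new, to the best of our knowledge, is the choice of the deformation.

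\section{Preliminaries and Problem Statement}

\emph{Notation:} We write $A^*$ for the conjugate transpose of a matrix $A$, and $\dt{A}$, $\adj{A}$, and $\spec{A}$ for its determinant, adjugate, and spectrum.
If $A$ is hermitian, $\lmin{A}$ is its smallest eigenvalue.
The Euclidean norm and its induced matrix norm are $\|\cdot\|$, the real part of $z$ is $\re{z}$, and $\Rbar \doteq [-\infty,\infty]$.

We consider $m \times m$ transfer functions $H(s)$ whose entries are rational with real coefficients.
Such a function is \emph{proper} if it has a finite limit as $|s| \to \infty$, which we also denote by $H(\pm j\infty)$.
It is \emph{stable} if no entry has a pole with $\re{s} \geq 0$.
Its \emph{zeros} are the roots of $p(s)\,\dt{H(s)}$, where $p(s)$ is the least common denominator of all minors of $H(s)$.
Hence, if $H(s)$ is stable and has no zeros on the imaginary axis, then $H(j\w)$ is regular for all $\w \in \R$.

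The feedback interconnection of $H_1(s)$ and $H_2(s)$ is
\[
	y_1 = H_1 u_1, \quad y_2 = H_2 u_2, \quad u_1 = r - y_2, \quad u_2 = y_1 .
\]

\begin{definition}[Stable feedback interconnections] \label{def:stable}
	The interconnection is called stable if the transfer function $I - (I + H_2 H_1)^{-1}$ from $r$ to $y_2$ is stable. \hfill $\square$
\end{definition}

Our task is to locate the zeros of the scalar function
\[
	d(s) \doteq \dt{I + H_2(s)H_1(s)} = \dt{I + H_1(s)H_2(s)}.
\]

\section{Frequency-Dependent Passivity Analysis} \label{sec:main}

\subsection{Definition and Properties}

\begin{definition}[Frequency-dependent passivity indices] \label{def:indices}
	Let $H(s)$ be proper and stable. Its IFP index at $\w \in \Rbar$ is
	\[
		\nu(\w) \doteq \tfrac12 \lmin{H(j\w) + H(j\w)^*}.
	\]
	Wherever $H(j\w)$ is regular, its OFP index is
	\[
		\rho(\w) \doteq \tfrac12 \lmin{H(j\w)^{-1} + (H(j\w)^{-1})^*}.
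	\]
\end{definition}

We omit the arguments $\w$ and $j\w$ when the frequency is fixed.
Writing both eigenvalues as minimal Rayleigh quotients, with test vector $Hx$ in the second, gives
\begin{equation} \label{eq:rayleigh}
	\nu = \min_{x \in \C^m \setminus \{0\}} \frac{\re{x^* H x}}{\|x\|^2}, \qquad
	\rho = \min_{x \in \C^m \setminus \{0\}} \frac{\re{x^* H x}}{\|Hx\|^2}.
\end{equation}
In particular, $|\nu(\w) - \nu(\w')| \leq \|H(j\w) - H(j\w')\|$, so $\nu$ is continuous and bounded on $\Rbar$.
It is also even, because $H(-j\w)$ is the complex conjugate of $H(j\w)$.

\subsection{Stability of Feedback Interconnections}

A \emph{closed curve} is a continuous map $f: \Rbar \to \C$ with $f(-\infty) = f(\infty)$.
If $f$ never vanishes, its \emph{winding number} is its net number of clockwise turns around the origin.
We use the following textbook facts, see \citet[Chapter~3]{fulton1995} and \citet[Chapter~4]{ahlfors1979}.

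\begin{theorem}[Homotopy invariance and argument principle] \label{th:winding}
	~
	\begin{itemize}
		\item[(i)] If $f_t$, $t \in \R$, are closed curves and $f_t(\w)$ is nonzero and jointly continuous on $\R \times \Rbar$, then all $f_t$ have the same winding number.
		\item[(ii)] If a scalar rational function $h(s)$ is proper and stable and $h(j\w) \neq 0$ for all $\w \in \Rbar$, then the winding number of $\w \mapsto h(j\w)$ is the number of zeros of $h(s)$ with $\re{s} > 0$, counted with multiplicity. \hfill $\square$
	\end{itemize}
\end{theorem}

We can now state and prove the main theorem.

\begin{theorem}[{\citealp[Theorem~2]{jane2026}}] \label{th:main}
	Let $H_1(s)$ and $H_2(s)$ be proper and stable, without zeros on the imaginary axis, and with indices $\nu_1, \rho_1$ and $\nu_2, \rho_2$. Suppose that
	\begin{subequations} \label{eq:cond}
		\begin{align}
			\nu_1(\w) + \rho_2(\w) &> 0 \quad \forall \w \in [0,\infty), \label{eq:cond1}\\
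			\nu_2(\w) + \rho_1(\w) &> 0 \quad \forall \w \in [0,\infty), \label{eq:cond2}
		\end{align}
	\end{subequations}
	and that the interconnection is well-posed, i.e.,
	\begin{equation} \label{eq:wellposed}
		-1 \notin \spec{H_\infty}, \qquad H_\infty \doteq H_1(j\infty) H_2(j\infty).
	\end{equation}
	Then $(I + H_2H_1)^{-1}$ is proper and stable. In particular, the feedback interconnection is stable.
\end{theorem}

\begin{proof}
	Part (a) restates the assumptions in a form that is valid on all of $\Rbar$.
	Part (b) deforms the curve $d(j\w)$ without meeting the origin, and Part (c) reads off its winding number.

	Part (a): We claim that, at every $\w \in \Rbar$,
	\begin{equation} \label{eq:regular}
		d(j\w) \neq 0
	\end{equation}
	and, for at least one ordering $(i,k) \in \{(1,2),(2,1)\}$,
	\begin{subequations} \label{eq:comp}
		\begin{align}
			\re{x^* H_k x} &\geq -\nu_i \|H_k x\|^2 \quad \forall x \in \C^m, \label{eq:comp1}\\
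			\nu_k &\geq 0. \label{eq:comp2}
		\end{align}
	\end{subequations}
	By complex conjugation, it suffices to consider $\w \in [0,\infty]$.
	For finite $\w$, the hermitian part of $H_2^{-1} + H_1$ is positive definite by~\eqref{eq:cond1}, so $I + H_2H_1 = H_2(H_2^{-1} + H_1)$ is regular.
	Together with~\eqref{eq:wellposed}, this gives~\eqref{eq:regular}.
	Inequality~\eqref{eq:comp1} holds for both orderings: at finite $\w$ by~\eqref{eq:rayleigh} and $\rho_k > -\nu_i$, and at $\w = \infty$ by continuity.
	Finally, if $\nu_1 < 0$, then~\eqref{eq:comp1} with $k = 2$ gives $\nu_2 \geq 0$.
	So~\eqref{eq:comp2} holds for some $k$.

	Part (b): For $t \in \R$, $\w \in \Rbar$, and $\ell \in \{1,2\}$, define
	\begin{equation} \label{eq:deform}
		a_\ell \doteq \max\{t - \nu_\ell(\w),\, 0\}, \qquad G_\ell \doteq H_\ell(j\w) + a_\ell I,
	\end{equation}
	and $f_t(\w) \doteq \dt{I + G_2 G_1}$.
	Each $f_t$ is a closed curve, and $f_t(\w)$ is jointly continuous.
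	By~\eqref{eq:rayleigh},
	\begin{equation} \label{eq:level}
		\re{x^* G_\ell x} \geq (\nu_\ell + a_\ell)\|x\|^2 \geq t \|x\|^2 \quad \forall x \in \C^m.
	\end{equation}
	Suppose that $f_t(\w) = 0$ for some $t$ and $\w$.
	Choose $u_1 \neq 0$ in the kernel of $I + G_2G_1$ and set $u_2 \doteq G_1 u_1$.
	Then $G_2 u_2 = -u_1$, so $u_2 \neq 0$, and we have the power balance
	\begin{equation} \label{eq:balance}
		\re{u_1^* G_1 u_1} + \re{u_2^* G_2 u_2} = \re{u_1^* u_2 - u_2^* u_1} = 0.
	\end{equation}

	Case $t > 0$: Both terms on the left of~\eqref{eq:balance} are positive by~\eqref{eq:level}, a contradiction.

	Case $t \leq 0$: Take $(i,k)$ as in~\eqref{eq:comp}.
	Since $\nu_k \geq 0 \geq t$, we have $a_k = 0$.
	Hence $G_k = H_k$ and $\|H_k u_k\| = \|u_i\|$.
	Inserting~\eqref{eq:level} for $G_i$ and~\eqref{eq:comp1} for $G_k$ into~\eqref{eq:balance} yields
	\[
		0 \geq (\nu_i + a_i)\|u_i\|^2 - \nu_i \|u_i\|^2 = a_i \|u_i\|^2 .
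	\]
	Thus $a_i = 0$ as well, and $d(j\w) = f_t(\w) = 0$ contradicts~\eqref{eq:regular}.

	Part (c): By Part (b) and Theorem~\ref{th:winding}(i), all $f_t$ have the same winding number.
	Recall that $H_\ell$ and $\nu_\ell$ are bounded on $\Rbar$.
	As $t \to \infty$, we therefore have $G_\ell/t \to I$ and $t^{-2m} f_t(\w) \to 1$, uniformly in $\w$.
	So, for large $t$, the curve $f_t$ lies in the open right half-plane and its winding number is zero.
	For sufficiently negative $t$, we have $a_1 = a_2 = 0$ and $f_t(\w) = d(j\w)$ for all $\w$.
	By Theorem~\ref{th:winding}(ii) and~\eqref{eq:regular}, $d(s)$ thus vanishes neither for $\re{s} \geq 0$ nor at infinity.
	Hence $(I + H_2H_1)^{-1} = \adj{I + H_2H_1}/d$ is proper and stable.
\end{proof}

Parts (b) and (c) involve neither the OFP indices nor the inverses of $H_1$ and $H_2$.
The same proof therefore allows zeros on the imaginary axis and needs only one non-strict compensation condition at each frequency.

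\begin{corollary}[Non-strict compensation] \label{cor:nonstrict}
	Let $H_1(s)$ and $H_2(s)$ be proper and stable.
	Suppose that, at each $\w \in [0,\infty)$, conditions~\eqref{eq:comp} hold for some ordering $(i,k)$, which may depend on $\w$.
	Then $I + H_2H_1$ has a proper and stable inverse if and only if $d(j\w) \neq 0$ for all $\w \in [0,\infty]$.
\end{corollary}

\begin{proof}
	If the inverse is proper and stable, then its determinant $1/d$ is bounded on the imaginary axis, which proves necessity.
	For sufficiency, note that one of the two orderings occurs along a sequence $\w_n \to \infty$, so~\eqref{eq:comp} holds at $\w = \infty$ by continuity.
	By conjugation, \eqref{eq:regular} and~\eqref{eq:comp} hold on $\Rbar$, and Parts (b) and (c) apply unchanged.
\end{proof}

\begin{remark}[One passive system]
	Corollary~\ref{cor:nonstrict} also contains Corollary~1 of \citet{jane2026}, where \eqref{eq:cond2} and~\eqref{eq:wellposed} are replaced by $\rho_2 > 0$ on $[0,\infty)$ and strict properness of one system.
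	Indeed, \eqref{eq:comp} then holds with $k = 2$, and~\eqref{eq:regular} follows as in Part (a). \hfill $\square$
\end{remark}

\subsection{Interpretation and Comparison to Existing Proofs} \label{sec:comparison}

The deformation~\eqref{eq:deform} replaces each IFP index $\nu_\ell$ by $\max\{\nu_\ell, t\}$.
While $t \leq 0$, it changes a system only where that system lacks passivity, and the compensating system is left alone.
Once $t > 0$, no lack remains to be compensated.
The matrices $G_\ell$ need not be frequency responses of rational or causal systems, since the argument principle is applied only to $d(s)$.

In comparison, the proof of \citet{jane2026} uses a proposition on the signs of $\nu$ and $\rho$, auxiliary eigenvalue bounds for non-hermitian matrices, and the generalized Nyquist criterion.
That criterion is itself derived from the argument principle, after assembling the eigenvalues of the loop gain into closed curves \citep{desoer1980}.
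None of these steps is needed above.

The two proofs also differ in scope.
Part (b) of the original proof passes from~\eqref{eq:wellposed} to the assertion that $H_\infty$ has no eigenvalue in $(-\infty,-1]$.
This assertion is true if, for instance, one system is strictly proper, but Section~\ref{sec:example} shows that it can fail under the assumptions of the theorem.
Nor can it simply be dropped from that argument.
The scalar loop gain $L(s) = 2(1-s)/(1+s)$ is stable, avoids $(-\infty,-1]$ at all finite frequencies, and has $L(j\infty) = -2 \neq -1$.
Yet $1 + L(s) = (3-s)/(1+s)$, so the closed loop is unstable.

Replacing eigenloci by the curves $\dt{I + \kappa H_1H_2}$, $\kappa \in [0,1]$, meets the same obstacle.
If $H_\infty$ has a real eigenvalue $\tau < -1$, then the curve for $\kappa = -1/\tau$ passes through the origin.
Both routes thus need an additional argument at infinite frequency, whereas Parts (b) and (c) above treat all frequencies alike.

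\section{Illustrative Example} \label{sec:example}

Let $g(s) \doteq 1/(s+1)$ and consider
\[
	H_1 = 2J - \frac{g}{10}\, I, \qquad H_2 = 2J + g\, I, \qquad
	J \doteq \begin{bmatrix} 0 & 1 \\ -1 & 0 \end{bmatrix}.
\]
Both systems are proper and stable, with zeros $-1 \pm j/20$ and $-1 \pm j/2$, respectively.
Put $\gamma \doteq \re{g(j\w)} = 1/(1+\w^2)$.
Since $J^* = -J$,
\[
	\re{x^* H_1 x} = -\tfrac{\gamma}{10}\|x\|^2, \qquad \re{x^* H_2 x} = \gamma \|x\|^2 .
\]
Thus $\nu_1 = -\gamma/10$ and $\nu_2 = \gamma$, and $H_1$ lacks passivity at every finite frequency.
As $J$ is unitary and $|g(j\w)| \leq 1$, we have $\|H_1x\| \geq \|x\|$ and $\|H_2x\| \leq 3\|x\|$.
By~\eqref{eq:rayleigh}, $\rho_1 \geq -\gamma/10$ and $\rho_2 \geq \gamma/9$, so
\[
	\nu_1 + \rho_2 \geq \gamma/90 > 0, \qquad \nu_2 + \rho_1 \geq 9\gamma/10 > 0
\]
for all finite $\w$.
Moreover, $H_\infty = 4J^2 = -4I$ satisfies~\eqref{eq:wellposed}.
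Theorem~\ref{th:main} therefore shows that the interconnection is stable.

This can be confirmed directly.
We have $I + H_2H_1 = -(3 + g^2/10) I + (9g/5) J$, and hence
\[
	100\, d = g^4 + 384 g^2 + 900 .
\]
Both roots of this quadratic in $g^2$ are real and negative.
At a zero of $d$, the value of $g$ is thus purely imaginary, and $s = -1 + 1/g$ has real part $-1$.

In this example, the eigenloci meet the ray $(-\infty,-1]$ at the point $-4$.
Likewise, scaling the loop gain gives $\dt{I + \kappa H_\infty} = (1-4\kappa)^2$, which vanishes at $\kappa = 1/4$.
In contrast, the deformation~\eqref{eq:deform} gives $f_t(\infty) = 9$ for $t \leq 0$ and $f_t(\infty) = (t^2+1)(t^2+9)$ for $t > 0$, which never vanishes.

\section{Conclusions and Future Work}

We have proved the frequency-dependent passivity theorem of \citet{jane2026} for proper stable LTI systems from one power balance and a scalar winding number.
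Raising the IFP indices, rather than scaling the loop gain, removes the eigenvalue analysis and covers the case at infinite frequency that the original proof misses.
A natural next question is whether a similar deformation gives useful conditions for networks of more than two systems.

\end{document}
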